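# The Expected Softmax Bellman Operator: Sharp Limits on Reducing Overestimation while Keeping Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax Bellman operator reduces overestimation when Q-values are noisy, yet its convergence is usually analyzed without noise. We study both properties in one model, where the Q-values carry centered i.i.d. errors and the operator is averaged over these errors. Call an inverse temperature $\tau$ *safe* if iterating this operator converges in every finite MDP with $m$ actions and discount $\gamma$. We prove that $(i)$ for every error distribution, a safe $\tau$ removes at most an $O(1/(\gamma\log m))$ fraction of the overestimation at tied actions, and exponential errors attain this order in $m$. For Gaussian errors of variance $\sigma^2$, as $\gamma\to1$ and uniformly in $m$, we show that $(ii)$ safety has a sharp threshold at $\tau\sigma=\sqrt{(2/c_m)\log(m/(1-\gamma))}$, with $c_m$ given by a digamma equation, and $(iii)$ the largest fraction that a safe $\tau$ removes is $\Theta(1/\log(m/(1-\gamma)))$, with an explicit leading constant.

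## 1. Introduction

The max in the Bellman operator turns zero-mean estimation errors into a positive bias (Thrun & Schwartz, 1993; van Hasselt et al., 2016). Song, Parr & Carin (2019) replaced it with a softmax-weighted average and obtained better policies in deep Q-learning. Their Theorem 3 confines noiseless softmax Q-iteration to a band below $Q^*$, without asserting convergence. Their Theorem 4 adds noise, and shows that softmax overestimates less as $\tau$ decreases.

It is natural to ask for both benefits at once: a temperature that removes much of the overestimation and also guarantees convergence. The counterexamples of Littman (1996) and Asadi & Littman (2017) do not rule this out, because they contain no estimation noise. Noise smooths the backup, and we show that it can even make the expected backup an exact non-expansion for every number of actions.

Nevertheless, the two benefits are incompatible for large action sets. For *every* centered i.i.d. error law, removing a fraction $r$ of the overestimation forces the expected backup to have Lipschitz constant $\Omega(r\log m)$. This trade-off is tight up to constants over its whole range. Once the Lipschitz constant exceeds $1/\gamma$, there is a two-state MDP in which almost every initialization fails to converge.

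For Gaussian errors, the case simulated by Song et al., we obtain the leading constants as $\gamma\to1$. One might expect the relevant scale to be the freezing point $\tau\sigma=\sqrt{2\log m}$, beyond which the softmax weights concentrate on a few actions. The true threshold is higher by a factor of about $1.76$ when $1\ll\log\frac1{1-\gamma}\ll\log m$.

Section 2 sets up the model. Section 3 treats convergence, and Section 4 bounds the overestimation reduction. Section 5 compares different backups, Section 6 covers earlier work, and Section 7 concludes. Proofs of the numbered results are in the Supplemental Material.

## 2. Background and Notation

We consider finite MDPs $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $m=|\mathcal A|\ge2$, $\gamma\in(0,1)$ and arbitrary real rewards. For $\tau>0$, let
$$sm_\tau(x)=\frac{\sum_a x_ae^{\tau x_a}}{\sum_a e^{\tau x_a}}.$$

Throughout, the errors $\epsilon_1,\dots,\epsilon_m$ are i.i.d., integrable, centered and not identically zero. Their law does not depend on the state or on the Q-values.

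As in van Hasselt et al. (2016) and Song et al. (2019), overestimation is measured at a state whose actions have equal true values. The *fraction removed* by softmax is
$$r=1-\frac{\mathbb E\,sm_\tau(\epsilon)}{\mathbb E\max_a\epsilon_a}\in[0,1].$$
It is non-increasing in $\tau$, by Theorem 4$(III)$ of Song et al.

**Notation.** We write $\psi=\Gamma'/\Gamma$ for the digamma function, $\zeta$ for the Riemann zeta function, and $x^\pm=\max\{\pm x,0\}$. The expected maximum of $m$ independent standard normal variables is $a_m$.

## 3. The Expected Softmax Bellman Operator

Define
$$B(\mu)=\mathbb E\,sm_\tau(\mu+\epsilon),\qquad \bar{\mathcal T}Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,B\big(Q(s',\cdot)\big).$$
Thus $\bar{\mathcal T}Q$ is the mean softmax target when $Q$ is read with errors. Its fixed points correspond to the approximate fixed points of Ren et al. (2021). Let $L$ be the Lipschitz constant of $B$ in the sup norm. It always lies in $[1,\,1+2\log m]$.

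**Definition 1.** Given $m$, $\gamma$ and the error law, $\tau$ is *safe* if $\bar{\mathcal T}^kQ_0$ converges for every MDP and every $Q_0$.

**Lemma 2.** *If $\gamma L<1$, then $\bar{\mathcal T}$ is a $\gamma L$-contraction in every MDP. If $\gamma L>1$, then there is a two-state MDP with at least three fixed points, and another in which $\bar{\mathcal T}^kQ_0$ fails to converge for Lebesgue-almost every $Q_0$.*

Without noise, $L>1$ at every temperature. Noise can change this completely.

**Theorem 3.**

*$(I)$ If the errors have a density $f_\epsilon$ such that $e^{\tau x/2}f_\epsilon(x)$ is non-decreasing, then $L=1$ for every $m$. Hence $\tau$ is safe for every $m$ and $\gamma$.*

*$(II)$ The constant $1/2$ is optimal: for Laplace errors with scale $b$, we have $L=1$ if and only if $\tau b\ge2$.*

### 3.1 Convergence Threshold for Gaussian Errors

Gaussian tails are too light for Theorem 3. Let $\lambda_m\in(0,1)$ be the unique root of
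$$\lambda\Big[\psi\Big(1+\frac{\lambda}{m-1}\Big)-\psi(1-\lambda)\Big]=1,$$
and set
$$c_m=\frac{m\lambda_m^2}{m-1},\qquad \beta^*=\sqrt{\frac2{c_m}\log\frac m{1-\gamma}}.$$
The constants $c_m$ decrease from $c_2=1/2$ to $c_\infty=\lambda_\infty^2$. Here $\lambda_\infty\approx0.567$ solves $\sum_{n\ge2}\zeta(n)\lambda^n=1$.

**Theorem 4.** *Let the errors be $\mathcal N(0,\sigma^2)$. For every $\delta\in(0,1)$ there is $\gamma_0<1$, depending only on $\delta$, such that for all $\gamma\ge\gamma_0$ and all $m\ge2$:*

*$(I)$ if $\tau\sigma\ge(1+\delta)\beta^*$, then $\bar{\mathcal T}$ is a $\frac{1+\gamma}2$-contraction in every MDP;*

*$(II)$ if $\tau\sigma\le(1-\delta)\beta^*$, then $\gamma L>1$, so both examples of Lemma 2 exist and $\tau$ is not safe.*

Part $(I)$ improves a band guarantee to geometric convergence at a fixed temperature, and part $(II)$ shows where this improvement stops. No relation between $m$ and $\gamma$ is assumed.

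## 4. How Much Can Softmax Help?

### 4.1 A Lower Bound for Every Error Distribution

**Theorem 5.** *There are absolute constants $C,c>0$ such that, for all $m\ge2$ and $\tau>0$:*

*$(I)$ For every centered i.i.d. error law,*
$$\mathbb E\max_a\epsilon_a-\mathbb E\,sm_\tau(\epsilon)\le\frac{CL}\tau\qquad\text{and}\qquad r\le\frac{CL}{\log m}.$$
*In particular, every safe $\tau$ has $r\le C/(\gamma\log m)$.*

*$(II)$ For every $K\in[2,3\log m]$, centered exponential errors with rate $(1-1/K)\tau$ give $L\le2K$ and $r\ge cK/\log m$. For $K=2$ they give $L=1$.*

So when softmax removes a fixed share of the overestimation, its expected backup is as expansive as it can be, up to a constant. At a safe temperature, the absolute reduction is at most $C/(\gamma\tau)$ however many actions there are. The upper bound in Theorem 4$(II)$ of Song et al., which covers all temperatures, grows linearly in $m$.

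Our proof gives $C=10^4$. The theorem therefore determines the order in $m$, but is not numerically informative for small action sets.

### 4.2 The Optimal Reduction for Gaussian Errors

For $0\le\alpha<1$, let $\Xi(\alpha)=\sum_{n\ge2}(1-\frac1n)\zeta(n)\alpha^{n-2}$.

**Theorem 6.** *Let the errors be $\mathcal N(0,\sigma^2)$. As $\gamma\to1$, uniformly in $m\ge2$,*
$$\sup_{\tau\text{ safe}}r=(1+o(1))\,\frac{c_m\,\Xi(a_m/\beta^*)}{2\log\frac m{1-\gamma}}=\Theta\Bigg(\frac1{\log\frac m{1-\gamma}}\Bigg).$$

With Gaussian errors, a long horizon limits the reduction even for two actions. In that case the supremum is asymptotic to $\pi^2/(48\log\frac1{1-\gamma})$.

## 5. A Comparison of Backups under Noise

Table 1 compares four expected backups. Double softmax computes its weights and its values from independent errors.

*Table 1. Expected backups under Gaussian errors. The last column is the limiting bias as one action moves far ahead of the rest.*

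| | Fraction removed | Lipschitz constant | Large-gap bias |
|---|---|---|---|
| Max | $0$ | $1$ | $0$ |
| Mellowmax with parameter $\omega$ | any value in $(0,1)$ | $1$ | $-(\log m)/\omega$ |
| Softmax | $r$ | $\Omega(r\log m)$ | $0$ |
| Double softmax, $m=2$ | $1$ | $\ge1+e^{-2}$ | $0$ |

Max and mellowmax are non-expansions, and averaging preserves this property.

For the last row, the expected backup at $\mu=(d,0)$ is $d\,\Pi(d)$, where $\Pi$ is the distribution function of a Gaussian plus an independent logistic variable. This law is symmetric and log-concave. At the point $d<0$ where $\Pi(d)=e^{-2}/2$, concavity of $\log\Pi$ gives $|d|\Pi'(d)\ge2\Pi(d)$. One partial derivative is therefore at most $-e^{-2}/2$, and the two sum to one. So the Lipschitz constant of double softmax stays bounded away from one at every temperature.

## 6. Related Work

Littman (1996) showed that the noiseless softmax backup can be expansive. Asadi & Littman (2017) exhibited two fixed points and proposed mellowmax. Pan et al. (2020) bounded the band of Song et al. by $\log m/(\tau(1-\gamma))$, and obtained convergence by letting $\tau\to\infty$. Gan et al. (2021) obtained contraction by modifying the operator. These convergence results do not average over estimation errors.

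The closest work is Ren et al. (2021), from which we take the idea of studying fixed points of the noise-averaged operator. They showed that a partial derivative above one yields multiple fixed points in some MDP, and that this occurs for double Q-learning. Lemma 2 is a variant of their criterion for a prescribed discount. The main work here is to estimate $L$ for softmax and relate it to $r$.

With tied actions and Gaussian errors, softmax is the Gibbs average of the random energy model (Derrida, 1981). Chu & Raginsky (2025) bound this average in terms of entropy. The limiting entropy $\psi(1)-\psi(1-\alpha)$ in Section A4 is known from the physics literature (Gross & Mézard, 1984), and we prove the version uniform in $m$ that we need. Our proofs also use the classical Gumbel-max identity, Tweedie's formula, Rényi's representation of exponential order statistics, and the variance inequality of Brascamp & Lieb (1976).

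## 7. Conclusion and Future Work

Independent estimation errors can restore convergence of the expected softmax operator, but only at temperatures that remove a vanishing share of the overestimation as $m$ grows. These are worst-case statements over MDPs, so they are compatible with good performance on particular tasks. Correlated errors, and the random iteration itself rather than its mean operator, remain to be studied.

---

# Supplemental Material

Multiplying rewards, values and errors by $\tau$ leaves $L$ and $r$ unchanged, so we set $\tau=1$. Let $p$ be the softmax weights of $x$, let $H$ be their entropy, and let $\operatorname{lse}(x)=\log\sum_ae^{x_a}$. Then
$$sm=\operatorname{lse}-H,\qquad \partial_a\,sm=p_a(1+\log p_a+H).\tag{A1}$$
These derivatives sum to one and have $\ell_1$ norm at most $1+2\log m$. With $g_a=\partial_aB$, it follows that
$$L=\sup_\mu\|g(\mu)\|_1=1+2N,\qquad N:=\sup_\mu\sum_ag_a(\mu)^-.$$
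Sending $\mu_b\to-\infty$ deletes action $b$, by dominated convergence. Lower bounds on $N$ may therefore use fewer than $m$ actions.

## A1. Proofs for Convergence

**Proof of Lemma 2.** The first claim is immediate. Suppose $\gamma L>1$.

Choose $\mu$ and $\xi\in\{\pm1\}^m$ with $\xi\cdot g(\mu)>1/\gamma$. Both signs occur in $\xi$, since $\sum_ag_a=1$. Hence $b(t)=B(\mu+t\xi)$ has $b'(t)\to\pm1$ as $t\to\pm\infty$, and $|b'|$ attains a maximum $K>1/\gamma$. After moving $\mu$ along this line and possibly negating $\xi$, we have $b'(0)=K$.

The even function $\omega(t)=[b(t)-b(-t)]/(2t)$ is continuous, with $\omega(0)=K$. It exceeds $-K$ everywhere and tends to $0$ at infinity. We can therefore choose $\kappa$ with
$$\max\{1/\gamma,\,-\inf\omega\}<\kappa<K.$$

For $j\in\{\pm1\}$, consider the MDP with states $s=\pm1$ and
$$R(s,a)=\mu_a,\qquad P(s'|s,a)=\frac12\Big(1+\frac{j\,\xi_a\,ss'}{\gamma\kappa}\Big).$$
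Every iterate with $k\ge1$ has the form $Q_k(s,a)=\mu_a+d_k+t_ks\xi_a$, where
$$t_{k+1}=\frac j\kappa\,t_k\,\omega(t_k),\qquad d_{k+1}=\gamma d_k+\frac\gamma2\big[b(t_k)+b(-t_k)\big].$$

For $j=1$, pick $t^*>0$ with $\omega(t^*)=\kappa$. Each of $t=0,\pm t^*$ gives a fixed point.

For $j=-1$, the map on $t$ has $0$ as its only fixed point, because $\omega>-\kappa$. Its derivative there is $-K/\kappa<-1$. So $t_k$ converges only if it is eventually zero.

This map is non-constant and real analytic. Indeed, for $|\operatorname{Im}t|<\pi/4$ the function $sm(x+t\xi)$ is holomorphic and bounded by $\sqrt2(\|x\|_\infty+|t|)$, so its expectation is holomorphic. Thus only countably many $t_1$ lead to convergence. Adding a constant $d$ to $Q_0(1,\cdot)$ shifts $t_1$ by $-d/(2\kappa)$. By Fubini's theorem, the convergent initializations form a null set. ∎

**Proof of Theorem 3.** Let $\varphi(y)=y/(1+e^{-y})$. Note that $\varphi(y)e^{-y/2}=y/(2\cosh(y/2))$ is odd.

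$(I)$ Put $x=\mu+\epsilon$, condition on $(x_b)_{b\ne a}$, and let $y=x_a-\operatorname{lse}((x_b)_{b\neq a})$. Then $p_a=1/(1+e^{-y})$. Since $H$ is at least the binary entropy of $p_a$, Eq. (A1) gives
$$\partial_a\,sm\ge p_a\big(1+(1-p_a)y\big)=\varphi'(y).$$
The sign of $\varphi'$ is that of $1+y+e^y$, which changes once, from negative to positive, at some $y^*$. The conditional density of $y$ is $\ell(y)e^{-y/2}$ with $\ell$ non-decreasing. Therefore
$$\int\varphi'\ell\,e^{-y/2}dy\ \ge\ \ell(y^*)\int\varphi'e^{-y/2}dy=\frac{\ell(y^*)}2\int\varphi\,e^{-y/2}dy=0.$$
So $g_a\ge0$ everywhere, and $N=0$.

$(II)$ Part $(I)$ covers $b\ge2$. Let $\nu=1/b>1/2$ and use two actions. With $X=\epsilon_1-\epsilon_2$,
$$B(d,0)=\mathbb E\varphi(d+X)\to0\quad\text{as }d\to-\infty.\tag{A2}$$
Hence $N>0$ as soon as $B(d,0)<0$ for some $d$.

The density of $X$ is $f_X(x)=\frac\nu4(1+\nu|x|)e^{-\nu|x|}$. As $d\to-\infty$, the ratio $f_X(y-d)/f_X(d)$ tends to $e^{-\nu y}$, and for $y\ge0$ it is at most $(1+\nu y)e^{-\nu y}$. Dominated convergence on $y\ge0$ and Fatou's lemma on $y<0$ give
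$$\limsup_{d\to-\infty}\frac{B(d,0)}{f_X(d)}\le\int\frac{y\,e^{-(\nu-1/2)y}}{2\cosh(y/2)}\,dy\in[-\infty,0).\qquad∎$$

## A2. Proof for Arbitrary Error Distributions

Let $G_a$ be independent standard Gumbel variables, independent of $\epsilon$. Their density is $q(z)=\exp(-z-e^{-z})\le1/e$ and their mean is $\gamma_E=-\psi(1)$. Let $Y_a=\epsilon_a+G_a$ have density $f$ and distribution function $F$, and put
$$\bar F=1-F,\qquad h=f/F,\qquad\eta(y)=\mathbb E[G\mid Y=y].$$

Let $V=\max_a(\mu_a+Y_a)$, and let $I$ be the maximizing action. The Gumbel-max identity says that, given $\epsilon$, the action $I$ has law $p$ and $V-\operatorname{lse}(\mu+\epsilon)$ is standard Gumbel. Hence
$$B(\mu)=\mathbb E[V-G_I],\qquad \mathbb EH=\mathbb EG_I-\mathbb EG.\tag{A3}$$

A subscript $b$ on these functions denotes evaluation at $v-\mu_b$. Set
$$w_a(v)=f_a\prod_{b\ne a}F_b,\qquad\bar p_a=\Pr(I=a)=\int w_a\,dv.$$

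**Lemma A1.** $\displaystyle g_a=\bar p_a-\sum_{b\ne a}\int w_a\,h_b\,(\eta_a-\eta_b)\,dv.$

*Proof.* We have $\partial\,\mathbb EV/\partial\mu_a=\bar p_a$, and
$$\mathbb EG_I=\sum_b\int f(y)\eta(y)\prod_{c\ne b}F(y+\mu_b-\mu_c)\,dy.$$
We may differentiate under the integral, since $f$ is bounded and $f\eta$ is integrable. The term $b=a$ contributes $\int w_a\eta_a\sum_{c\ne a}h_c$. Each term $b\ne a$ contributes $-\int w_ah_b\eta_b$. ∎

**Proof of Theorem 5$(I)$.** Let $S=\mathbb EH$ at $\mu=0$. We have $\max\le\operatorname{lse}$ and $\mathbb E\,sm(\epsilon)\ge0$. Jensen's inequality gives $\mathbb E\operatorname{lse}(\epsilon)\ge\log m$. Therefore
$$\mathbb E\max_a\epsilon_a-\mathbb E\,sm(\epsilon)\le S,\qquad r\le\frac S{\mathbb E\operatorname{lse}(\epsilon)}\le\frac S{\log m}.$$
A safe $\tau$ has $L\le1/\gamma$ by Lemma 2, so it suffices to prove $S\le10^4L$. We may assume $S>28$, which forces $m>2$.

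The plan is to find two groups of tied actions, one with large entropy and one with bounded entropy, and to shift them so that they compete.

*Step 1: the winning Gumbel variable.* Let $M_n=\max_{a\le n}Y_a$, with $M_0=-\infty$, and let $W_n$ be the Gumbel variable of the maximizer. Define
$$\Lambda(y)=\mathbb E[G^+;Y>y],\qquad \ell(y)=\Lambda(y)/\bar F(y),\qquad\ell^*(y)=\sup_{z\le y}\ell(z).$$
Since $\Lambda$ is non-increasing, $\Lambda(z)\le\ell^*(y)[\bar F(z)+\bar F(y)]$ for all $z$. Using $\mathbb E\bar F(M_{n-1})=1/n$, we get
$$\mathbb EW_n^+=n\,\mathbb E\Lambda(M_{n-1})\le\big(1+n\bar F(y)\big)\,\ell^*(y).\tag{A4}$$
By Eq. (A3), $S\le\mathbb EW_m^+$. Applying Eq. (A4) with $n=m$ and $\bar F(y)=2/m$ yields a point $y_1$ with
$$\bar F(y_1)\ge2/m,\qquad\ell(y_1)\ge S/4>7.$$

*Step 2: a level with bounded $\ell^*$.* Suppose that $f/\bar F\le1/2$ on $(-\infty,y]$. Then for $z\ge0$,
$$(1-e^{-1})\Pr(\epsilon>y-z)\le\bar F(y-z)\le e^{z/2}\bar F(y).$$
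Since $q(z)\le e^{-z}$, this gives $\ell(y)\le(1-e^{-1})^{-1}\int_0^\infty ze^{-z/2}dz<7$.

The hazard rate $f/\bar F$ is continuous and tends to zero at $-\infty$. So it first equals $1/2$ at some $y_0<y_1$, and $\ell^*(y_0)\le7$.

For $i=0,1$, let $n_i=\lfloor1/\bar F(y_i)\rfloor$. Then
$$n_0+n_1\le m,\qquad\tfrac12\le n_i\bar F(y_i)\le1,\qquad F(y_i)^{n_i-1}\ge1/e.$$
Eq. (A4) gives $\mathbb EW_{n_0}^+\le14$.

*Step 3: local estimates.* Put
$$J(y)=f(y)\,\mathbb E[G^+\mid Y=y]=\mathbb E[(y-\epsilon)^+q(y-\epsilon)].$$
For $v\ge0$ we have $q(z+v)\ge e^{-v}q(z)$. The same inequality then holds with $f$ or $J$ in place of $q$.

Also, $\mathbb E[G^+;G>z]\le(1+z^+)e^{-z^+}\le e\,z^+q(z)+2\Pr(G>z)$. Averaging over $z=y_1-\epsilon$ gives
$$J(y_1)\ge\bar F(y_1)\,(S/4-2)/e.$$

*Step 4: competing groups.* Give $n_0$ actions the value $-y_0$ and $n_1$ actions the value $-y_1$. Let
$$\phi_i(v)=n_if(y_i+v)F(y_i+v)^{n_i-1}$$
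be the density of $M_{n_i}-y_i$. Given $\epsilon$, this variable is a shifted Gumbel, so $\phi_i\le1/e$. Summing Lemma A1 over the group of size $n_1$ gives
$$N\ge\int\phi_0\phi_1\,\big[\eta(y_1+v)-\eta(y_0+v)\big]\,dv-1.$$

Write $\eta(y_1+v)=(J/f)(y_1+v)-\mathbb E[G^-\mid Y=y_1+v]$. The two subtracted terms in the integral total at most
$$(\mathbb EW_{n_0}^++\mathbb EW_{n_1}^-)/e\le15/e.$$
Here we used $W_n\ge M_n-\operatorname{lse}(\epsilon_1,\dots,\epsilon_n)$, which gives $\mathbb EW_n^-\le\mathbb EG^-\le1$.

The remaining integrand is non-negative. For $v\ge0$, Steps 2 and 3 give
$$\phi_0(v)\ge\frac{e^{-v}}{4e},\qquad\phi_1(v)\,(J/f)(y_1+v)\ge\frac{e^{-v}(S/4-2)}{2e^2}.$$
Hence $N\ge(S/4-2)/(16e^3)-7$. It follows that $S\le8+64e^3(N+7)\le10^4L$. ∎

**Proof of Theorem 5$(II)$.** Put $\nu=1-1/K\in[\frac12,1)$.

Condition as in the proof of Theorem 3$(I)$. Then $y$ has density proportional to $e^{-\nu y}$ on a right half-line. The conditional ratio $\mathbb E[p_a\log(1/p_a)]/\mathbb Ep_a$ is the mean of a decreasing function of $y$ under the weight $p_ae^{-\nu y}$. It can only grow if we extend the half-line to $\mathbb R$. Under the extended weight, $p_a$ is $\mathrm{Beta}(1-\nu,\nu)$, so the ratio is at most $\psi(1)-\psi(1-\nu)\le K$.

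Eq. (A1) now gives $g_a\ge-(K-1)\bar p_a$, so $L\le2K$. For $K=2$, Theorem 3$(I)$ gives $L=1$.

Next let $\Delta_j$ be the gap between the largest and the $j$th largest error. By Rényi's representation, $\nu\Delta_j=\sum_{i<j}E_i/i$, with independent standard exponentials $E_i$. By Kolmogorov's maximal inequality, the event
$$1\le E_1\le2,\qquad\sup_j\Big|\sum_{2\le i<j}(E_i-1)/i\Big|\le2$$
has probability at least a positive absolute constant.

On this event, $|\Delta_j-\nu^{-1}\log j|\le8$ and $\Delta_j\ge1$ for $j\ge2$, so $\Delta_j\ge(\log j)/9$. Therefore
$$\max_a\epsilon_a-sm(\epsilon)=\frac{\sum_j\Delta_je^{-\Delta_j}}{\sum_je^{-\Delta_j}}\ge\frac{e^{-16}}9\cdot\frac{\sum_{j\le m}j^{-1/\nu}\log j}{\sum_{j\ge1}j^{-1/\nu}}.$$
The last denominator is at most $K$. The numerator is $\Omega(K^2)$, because $j^{-1/\nu}\ge e^{-2}/j$ for $j\le e^K$ and $m\ge e^{K/3}$. Finally, $\mathbb E\max_a\epsilon_a=\nu^{-1}\sum_{j=2}^m1/j\le2\log m$. ∎

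## A3. Proof for the Gaussian Threshold

Now $\epsilon=\beta Z$, where $Z$ is standard normal and $\beta=\tau\sigma$. From here on we center $G$ by subtracting $\gamma_E$. Eq. (A3) and Lemma A1 remain valid. Unless stated otherwise, limits are as $\beta\to\infty$.

For $u<1$, define
$$k(u)=\frac d{du}\log\mathbb Ee^{uG}=\psi(1)-\psi(1-u)=\sum_{n\ge1}\Big(\frac1{n-u}-\frac1n\Big).$$
This function is increasing and convex, with $k(0)=0$. For $\theta\ge0$, let
$$D(\lambda,\theta)=\lambda\,[k(\lambda)-k(-\theta\lambda)]=(1+\theta)\lambda^2\sum_{n\ge1}\frac1{(n-\lambda)(n+\theta\lambda)}.$$
It increases from $0$ to $\infty$ as $\lambda$ ranges over $(0,1)$, and $D(\lambda_m,\frac1{m-1})=1$.

If $\theta$ increases while $(1+\theta)\lambda^2$ stays fixed, then $\lambda$ decreases and $\theta\lambda$ increases. Every term of the series then decreases, so
$$D\Big(\sqrt{c_m/(1+\theta)},\ \theta\Big)\le1\qquad\text{for }\theta\ge\tfrac1{m-1}.\tag{A5}$$
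This also shows that $c_m$ is non-increasing. We have $c_2=1/2$ because $\psi(3/2)-\psi(1/2)=2$, and $c_m\to c_\infty$ by continuity.

**Lemma A2.** *Let $\rho=-f'/f$.*

*(a) $\rho(y)=(y-\eta(y))/\beta^2$, $\ 0<\rho'\le\beta^{-2}$, $\ 0\le\eta'\le1$, $\ -\beta^{-2}\le h'\le0$, and $h\ge-\rho$.*

*(b) Uniformly for $u$ in compact subsets of $(-\infty,1)$,*
$$\eta(u\beta^2)=k(u)+O(\beta^{-2}),\quad\rho(u\beta^2)=u+O(\beta^{-2}),\quad\log f(u\beta^2)=-\tfrac12u^2\beta^2+O(\log\beta).$$

*(c) $h(u\beta^2)\to-u$, locally uniformly for $u<0$. For fixed $u\in(0,1)$ and $v\in\mathbb R$,*
$$f(u\beta^2+v)/\bar F(u\beta^2)\to ue^{-uv},\qquad\bar F(u\beta^2+v)/\bar F(u\beta^2)\to e^{-uv}.$$

*(d) $\eta(y)\ge k(-h(y))-o(1)$, uniformly for $y\in\mathbb R$.*

*Proof.* Gaussian convolution gives
$$f(u\beta^2)=\frac{e^{-u^2\beta^2/2}}{\sqrt{2\pi}\,\beta}\,\mathbb Ee^{uG-G^2/(2\beta^2)},\qquad\eta(u\beta^2)=\frac{\mathbb E\,Ge^{uG-G^2/(2\beta^2)}}{\mathbb E\,e^{uG-G^2/(2\beta^2)}}.$$
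We use the Brascamp–Lieb inequality: for a probability density $e^{-U}$ on $\mathbb R$ with $U''>0$, every smooth square-integrable $\phi$ satisfies $\operatorname{Var}\phi\le\mathbb E[\phi'^2/U'']$.

(a) Differentiation gives the formula for $\rho$, and $\eta'=\operatorname{Var}(G\mid Y=y)/\beta^2$. The conditional law of $G$ has $U''>\beta^{-2}$, so $0\le\eta'<1$. This gives the bounds on $\rho'$.

Since $\rho$ increases, $h(y)=\mathbb E[-\rho(Y)\mid Y\le y]\ge-\rho(y)$, and hence $h'=-h(\rho+h)\le0$. Finally, $F(y)e^{y^2/(2\beta^2)}$ is the Laplace transform of a positive measure. It is therefore log-convex, which gives $h'\ge-\beta^{-2}$.

(b) Use $0\le1-e^{-G^2/(2\beta^2)}\le G^2/(2\beta^2)$ in the two formulas above.

(c) By (b), $f(u\beta^2+v)/f(u\beta^2)\to e^{-uv}$. By log-concavity, this ratio is at most $e^{-\rho(u\beta^2)v}$. Integrate over left half-lines when $u<0$ and over right half-lines when $u>0$. Local uniformity follows because $h$ is monotone.

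(d) Fix $\delta>0$. For $y\ge0$, we have $\eta(y)\ge\eta(0)=o(1)$, while $k(-h)\le0$. For $-2\beta^2/\delta\le y\le0$, part (b) gives $\eta=k(\rho)+o(1)$, and $\rho\ge-h$.

For smaller $y$ and large $\beta$, we have $h\ge-\rho\ge1/\delta$. Differentiating the Gumbel factor in the convolution gives $1-\rho=\mathbb E[e^{-G-\gamma_E}\mid Y=y]$. Jensen's inequality and $\log x\le\psi(x)+1/x$ then give
$$-\eta\le\gamma_E+\log(1+h)\le-k(-h)+\delta.\qquad∎$$

Write $\mathbb E_a$ and $\operatorname{Var}_a$ for moments conditional on $I=a$. Under this conditioning $V$ has density $w_a/\bar p_a$, and subscripted functions are evaluated at $v=V$. Put
$$\lambda=\mathbb E_a\rho_a,\qquad t_b=\mathbb E_ah_b>0\quad(b\ne a).$$
Integrations by parts have no boundary terms, because $w_a$ has exponential tails while $\rho$, $h$ and $\eta$ grow at most linearly. The estimates in the next lemma do not depend on $m$ or $\mu$.

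**Lemma A3.**

*(a) $\lambda=\sum_bt_b$, and $\lambda^2+\sum_bt_b^2\le2\beta^{-2}\log(1/\bar p_a)$.*

*(b) $\operatorname{Var}_a\rho_a+\sum_b\operatorname{Var}_ah_b\le\beta^{-2}$.*

*(c) If $\bar p_a\ge e^{-0.3\beta^2}$, then, with absolute implied constants,*
$$\mathbb E_a\eta_a=k(\lambda)+O(\beta^{-2}),\qquad\mathbb E_a[\eta_a\rho_a]=\lambda k(\lambda)+O(\beta^{-2}).$$

*Proof.* (a) The function $(\log w_a)'=-\rho_a+\sum_bh_b$ has conditional mean zero, which gives the identity.

The gradient $\nabla_\mu\log\bar p_a$ has entries $\lambda$ and $-t_b$. Differentiating the Gaussian density shows that it also equals $z/\beta$, where $z=\mathbb E_aZ$. Jensen's inequality gives
$$e^{\|z\|_2^2}\le\mathbb E_ae^{z\cdot Z}\le e^{\|z\|_2^2/2}/\bar p_a,$$
which is the stated bound.

(b) Apply Brascamp–Lieb with $U''=\rho_a'+\sum_b|h_b'|$ to each function, and sum. By Lemma A2(a), $\rho_a'^2+\sum_bh_b'^2\le\beta^{-2}U''$.

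(c) Part (a) gives $0<\lambda<0.78$. A Chernoff bound gives $\Pr(|Y|>y)=O(e^{-0.9y+0.405\beta^2})$. Hence
$$\mathbb E_a\big[1+Y_a^2;\ |Y_a|>0.9\beta^2\big]=O(\beta^4e^{-0.1\beta^2}).$$
Since $\eta$ and $\rho$ are $O(1+|y|)$ uniformly in $\beta\ge1$, this event contributes negligibly.

On its complement, Lemma A2(b) gives $|\rho_a|\le0.95$ and $\eta_a=k(\rho_a)+O(\beta^{-2})$. Expand $k(u)$ and $uk(u)$ around $\lambda=\mathbb E_a\rho_a$, and bound the second-order remainders by part (b). ∎

**Lemma A4.** *For every $\delta\in(0,1)$ there is $\beta_0$ such that, for all $m\ge2$ and $\beta\ge\beta_0$,*
$$N\le m\,e^{-(1-\delta)^3c_m\beta^2/2}.$$

*Proof.* Let $p_0=e^{-(1-\delta)^2c_m\beta^2/2}\ge e^{-\beta^2/4}$. We first show that $\bar p_a\ge p_0$ implies $g_a\ge0$. By Lemma A1,
$$g_a/\bar p_a=1-\mathbb E_a\Big[\eta_a\sum_bh_b\Big]+\sum_b\mathbb E_a[h_b\eta_b].$$

Integration by parts and Lemma A3(c) give
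$$\mathbb E_a\Big[\eta_a\sum_bh_b\Big]=\mathbb E_a[\eta_a\rho_a-\eta_a']\le\lambda k(\lambda)+o(1).$$

On $t\ge0$, the function $-tk(-t)$ has second derivative $\sum_n2n/(n+t)^3\le2\zeta(2)$. So Lemma A2(d) and Lemma A3(a),(b) give
$$\sum_b\mathbb E_a[h_b\eta_b]\ge\sum_bt_bk(-t_b)-\zeta(2)\beta^{-2}-o(1)\,\lambda.$$

Let $\theta=\sum_bt_b^2/\lambda^2\ge1/(m-1)$. Convexity of $k$, with weights $t_b/\lambda$, gives $\sum_bt_bk(-t_b)\ge\lambda k(-\theta\lambda)$. Thus, uniformly in $m$ and $\mu$,
$$g_a/\bar p_a\ge1-D(\lambda,\theta)-o(1).$$
Lemma A3(a) gives $\lambda\le(1-\delta)\sqrt{c_m/(1+\theta)}$. Since $D(\lambda,\theta)/\lambda$ increases in $\lambda$, Eq. (A5) yields $D(\lambda,\theta)\le1-\delta$. Hence $g_a\ge0$ for large $\beta$.

For the other actions, Eq. (A1) and Jensen's inequality give $g_a\ge\bar p_a\log\bar p_a$. For large $\beta$, it follows that $N\le m\,p_0\log(1/p_0)\le m\,p_0^{1-\delta}$. ∎

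**Lemma A5.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ such that, for all $m\ge2$ and $\beta>0$,*
$$N\ge c(\delta)\min\big\{1,\ m\,e^{-(1+\delta)c_m\beta^2/2}\big\}.$$

*Proof.* For two actions, exponential tilting gives
$$B(d,0)=e^{d/2+\beta^2/4}\,\mathbb E\,\frac X{2\cosh(X/2)},\qquad X\sim\mathcal N(d+\beta^2,2\beta^2).$$
This is negative for $d<-\beta^2$. As in Eq. (A2), the two-action value of $N$ is therefore positive for every $\beta\ge0$. It is lower semicontinuous in $\beta$, so it has a positive minimum on each compact interval. We may thus assume that $\beta$ is large in terms of $\delta$.

In this proof, $\lambda$ and $\tilde\lambda$ denote fixed numbers. Choose $\lambda\in(\lambda_\infty,1)$ with $\lambda^2<(1+\delta)c_\infty$. Then choose $\alpha\in(0,\lambda)$ with
$$\lambda[k(\lambda)-k(\alpha)]>1,\qquad\alpha^2\le\delta c_\infty/4.$$

*Case 1: $\log m\ge\alpha^2\beta^2$.* Put $p_1=\bar F(\lambda\beta^2)$. For a small constant $\kappa>0$, set
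$$n=\lceil1/\bar F(\alpha\beta^2)\rceil,\qquad n'=\min\{\lfloor m/2\rfloor,\lfloor\kappa/p_1\rfloor\}.$$
By Lemma A2, $n=e^{\alpha^2\beta^2/2+O(\log\beta)}\le m/2$. Give $n$ actions the value $-\alpha\beta^2$ and $n'$ actions the value $-\lambda\beta^2$. For an action $a$ in the second group,
$$\frac{w_a(v)}{p_1}=\Big[\frac{f(\lambda\beta^2+v)}{p_1}F(\alpha\beta^2+v)^n\Big]\,F(\lambda\beta^2+v)^{n'-1}.$$

By Lemma A2(c), the bracket converges pointwise to $w(v)=\lambda e^{-\lambda v}\exp(-e^{-\alpha v})$. The brackets are log-concave, and $w$ is positive and vanishes at $\pm\infty$. They are therefore eventually dominated by one function with exponential tails, and their integrals tend to $\int w=\Gamma(1+\lambda/\alpha)$.

The last factor lies between $\exp(-\kappa e^{-\lambda v})-o(1)$ and $1$, uniformly in $m$. Moreover, $\sum_bh_b(\eta_a-\eta_b)$ is non-negative and tends to $\alpha e^{-\alpha v}[k(\lambda)-k(\alpha)]$. Lemma A1 and Fatou's lemma give
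$$\limsup\frac{g_a}{p_1}\le\Gamma(1+\lambda/\alpha)-[k(\lambda)-k(\alpha)]\int w(v)\,\alpha e^{-\alpha v}\exp(-\kappa e^{-\lambda v})\,dv.$$
As $\kappa\downarrow0$, the integral increases to $\lambda\,\Gamma(1+\lambda/\alpha)$. So the right side is negative for a small fixed $\kappa$.

Summing over the second group gives $N=\Omega(n'p_1)=\Omega(\min\{1,mp_1\})$. Finally, $p_1=e^{-\lambda^2\beta^2/2+O(\log\beta)}\ge e^{-(1+\delta)c_m\beta^2/2}$.

*Case 2: $\log m<\alpha^2\beta^2$.* Choose $m_0$ with $c_{m_0}\le(1+\delta/4)c_\infty$. Put $j=\min\{m,m_0\}$ and $\theta=1/(j-1)$. For each of the finitely many possible $j$, fix $\tilde\lambda\in(\lambda_j,1)$ with
$$(1+\theta)\tilde\lambda^2\le(1+\delta/8)\,c_j\le(1+\delta/8)(1+\delta/4)\,c_m.$$
Give one action $a$ the value $-\tilde\lambda\beta^2$, and $j-1$ actions the value $\theta\tilde\lambda\beta^2$.

By Lemma A2, $(\log w_a)'(x\beta^2)\to-jx$ for small fixed $|x|$. Since $w_a$ is log-concave, $V/\beta^2\to0$ in probability conditional on $I=a$. The integrand in Lemma A1 is again non-negative, so Fatou's lemma gives
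$$\limsup g_a/\bar p_a\le1-D(\tilde\lambda,\theta)<0.$$
Also,
$$\bar p_a\ge\bar F(\tilde\lambda\beta^2)\,F(-\theta\tilde\lambda\beta^2)^{j-1}=e^{-(1+\theta)\tilde\lambda^2\beta^2/2+O(\log\beta)}.$$
Thus $N\ge e^{-(1+\delta/2)c_m\beta^2/2}$ for large $\beta$. The claim follows because $m\le e^{\delta c_m\beta^2/4}$ in this case. ∎

**Proof of Theorem 4.** Since $c_m\le1/2$, we have $\beta^*\to\infty$ as $\gamma\to1$, uniformly in $m$.

$(I)$ Apply Lemma A4 with a parameter $\delta'$ satisfying $(1-\delta')^3(1+\delta)\ge1$. For $\gamma$ close to one,
$$N\le m\Big(\frac{1-\gamma}m\Big)^{1+\delta}\le(1-\gamma)^{1+\delta}\le\frac{1-\gamma}4.$$
Hence $\gamma L\le(1+\gamma)/2$.

$(II)$ Since $(1+\delta)(1-\delta)^2\le1-\delta$, Lemma A5 gives $N\ge c(\delta)(1-\gamma)^{1-\delta}$. For $\gamma$ close to one this exceeds $(1-\gamma)/(2\gamma)$, so $\gamma L>1$. ∎

## A4. Proof for the Gaussian Overestimation Reduction

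**Proof of Theorem 6.** Take $\mu=0$ and suppose that $\log m\le0.3\beta^2$. Put $\alpha=a_m/\beta\le\sqrt{0.6}$, and let $S(\beta)=\mathbb EH$.

Here $\bar p_a=1/m$, so Lemma A3(c) applies. With $\lambda=\mathbb E_a\rho_a$, Eq. (A3) and symmetry give
$$S(\beta)=\mathbb E_a\eta_a=k(\lambda)+O(\beta^{-2})=O(1),\qquad B(0)=\mathbb E_a[V-\eta_a]=\beta^2\lambda.$$
Since $0\le\beta a_m-B(0)\le S(\beta)$, we obtain $\lambda=\alpha+O(\beta^{-2})$. The same argument applies at every $b\ge\beta$, so
$$S(b)=k(a_m/b)+O(b^{-2}).$$

The function $b^{-1}\mathbb E\operatorname{lse}(bZ)$ has derivative $-S(b)/b^2$ and tends to $a_m$ as $b\to\infty$. Using $sm=\operatorname{lse}-H$, we get
$$\beta a_m-B(0)=S(\beta)-\beta\int_\beta^\infty\frac{S(b)}{b^2}\,db=k(\alpha)-\frac1\alpha\int_0^\alpha k(u)\,du+O(\beta^{-2}).$$
Because $k(u)=\sum_{n\ge2}\zeta(n)u^{n-1}$, the main term is $\alpha\,\Xi(\alpha)$. Dividing by $\beta a_m\ge\beta/\sqrt\pi$ gives, uniformly in $m$,
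$$r=\frac{\Xi(a_m/\beta)}{\beta^2}+O(\beta^{-3}).\tag{A6}$$

By Theorem 4 and the monotonicity of $r$, for $\gamma$ close to one the supremum over safe $\tau$ lies between the values of $r$ at $\beta=(1\pm\delta)\beta^*$. Since $\log m\le\beta^{*2}/4$, Eq. (A6) applies at both points when $\delta$ is small. The function $\Xi$ is positive and continuous on $[0,\sqrt{0.6}]$. Letting $\gamma\to1$ and then $\delta\to0$ completes the proof. ∎
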